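# Stability in Replicated Single-Peaked Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-peaked Resource Selection Game, red and blue agents choose among accessible resources and would like a fraction $\Lambda\in(0,1)$ of the users to share their color. Equilibria need not exist, but the known counterexamples for arbitrary degree become stable once every agent is doubled. We ask for which $N$ an instance is stable when every agent is replaced by $N$ copies.

For impact-blind agents and $\Lambda\neq\frac12$, the possible sets of such $N$ are, up to finitely many elements, exactly the finite unions of progressions $d\mathbb N$, including the empty union. In all other cases, namely for impact-blind agents with $\Lambda=\frac12$ and for impact-aware agents with any peak, the set need not be eventually periodic. One impact-aware instance with $\Lambda=\frac12$ is stable exactly when $N+1$ is one of the odd-indexed Fibonacci numbers $5,13,34,\dots$

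For impact-blind agents with a fixed rational peak, deciding whether some $N$ works is NP-complete. If the numbers of these agents are given in binary, equilibrium existence is fixed-parameter tractable in the number of resources for rational $\Lambda\ne\frac12$. For $\Lambda=\frac12$ it is at least as hard as factoring, already with two resources.

# 1 Introduction

Many choices between shared resources depend on who else makes the same choice. A family that selects one of the schools within reach, for example, may want its own group to be represented there without being the only one. Zeiler [Zei25] models this by a Resource Selection Game with two types of agents and single-peaked utilities, and shows that a stable outcome may not exist.

A school district, however, contains many families of the same group with the same options, whereas each counterexample in [Zei25] has at most three agents with any choice. It is natural to suspect that the instability is an effect of small numbers. Indeed, both families of counterexamples for arbitrary degree become stable if every agent is doubled.

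1. In [Zei25, Theorem 3.6], one agent oscillates between two identical resources. Its two copies can take one resource each.
2. In [Zei25, Theorem 3.16], a red agent chases a blue one, and $\Lambda>\frac1d$ for the degree $d\geq4$. The four copies can share one resource. By leaving, a blue copy would lower its fraction from $\frac1d$ to $\frac1{2d-3}$, and a red copy would get utility $0$.

We therefore fix the composition of the population and vary its size. Does every instance become stable at some scale, and what does the set of stable scales look like?

## 1.1 Related Work

Resource selection with two types was introduced by Gadea Harder et al. [GKLS23] for homophilic agents. They also introduced impact-blind agents, partly as a model of large populations, and proved that their equilibria always exist. Alimi et al. [AHL+26] recently gave a log-multinomial potential for impact-aware agents. It yields equilibria in polynomial time when all utilities increase, or all decrease, with the same-type fraction.

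The closest work is [Zei25], whose model we use. Its positive results concern resources of degree at most three, or peaks so extreme relative to the degree that utilities are monotone on the attainable fractions in $(0,1)$. For a fixed peak, such conditions fail in large replicas, so neither these results nor those of [AHL+26] answer our question. Single-peaked utilities have also been studied in Schelling Games [BBLM22, FLMS23] and in Hedonic Diversity Games [BEI19], whose parameterized complexity is analyzed in [GHK+22].

Replicating agents is a classical device from the theory of exchange economies [DS63]. A continuum of agents with continuous payoffs has a pure equilibrium [Sch73]. Anderson, Ellison and Fudenberg [AEF10] study how indivisibility affects equilibria when buyers and sellers with monotone preferences choose between two markets. One of our obstructions is an equilibrium of the continuum with irrational shares. The analogous phenomenon for mixed equilibria is well known, also in anonymous games [GT14]. We are not aware of earlier results on the set of stable population sizes in the present game.

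## 1.2 Model

An *instance* is a bipartite graph $G=(Q\cup A,E)$ with $k$ resources $Q$ and $n$ agents $A$. Every agent $a$ is red or blue and selects one resource from its nonempty neighborhood $Q(a)$. The *state* of a resource is the pair $(r,b)$ of its numbers of red and blue users. The resource is *mixed* if $r,b>0$.

An agent whose color has fraction $x$ at its resource gets utility $p(x)$. The function $p$ is strictly increasing on $[0,\Lambda]$, with $p(0)=0$ and $p(x)=p(\kappa(1-x))$ for $x\geq\Lambda$, where $\kappa=\frac{\Lambda}{1-\Lambda}$. Hence agents rank fractions by the *score*
$$\pi(x)=\min\{x,\ \kappa(1-x)\},$$
which is positive exactly at mixed resources.

An *impact-aware* agent compares its score with the score it would have after jumping to another accessible resource. An *impact-blind* agent compares it with the score its color currently has there, and never jumps to an empty resource. A profile in which no agent sees a strict improvement is an *impact-aware equilibrium* (IAE) or an *impact-blind equilibrium* (IBE), respectively.

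**Definition 1.1 (Spectrum).** For $N\in\mathbb N=\{1,2,\dots\}$, the *replica* $G^N$ has the resources of $G$ and $N$ *clones* of each agent, with the same color and the same accessible resources. The *spectra* of $G$ are
$$S_{IB}(G)=\{N: G^N\text{ has an IBE}\},\qquad S_{IA}(G)=\{N: G^N\text{ has an IAE}\}.$$

The *mass* of a set of clones is its size divided by $N$. A *class* consists of all agents with the same color and the same accessible resources. A *stubborn* agent has access to only one resource. A resource is *private* if only one agent of $G$ has access to it, so it is never mixed in a replica. A *local* of $q$ has access to $q$ and to a private resource.

## 1.3 Our Contribution

| Setting | Spectrum can be empty | Always eventually periodic | Equilibrium existence, binary input, rational $\Lambda$ |
|---|---|---|---|
| IB, $\Lambda\neq\frac12$ | yes (Thm. 3.1) | yes (Thm. 3.3) | FPT in $k$ (Thm. 3.10) |
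| IB, $\Lambda=\frac12$ | yes (Thm. 3.1) | no (Thm. 3.6) | factoring-hard for $k=2$ (Thm. 3.10) |
| IA, every $\Lambda$ | yes (Thm. 3.12) | no (Thm. 3.13) | not settled here |

For every peak and in both settings, some instance with two resources is unstable at every scale. Our main result is that **all spectra are eventually periodic if and only if the agents are impact-blind and $\Lambda\neq\frac12$**. In that case we determine the possible spectra up to finitely many elements (Theorems 3.3 and 3.4). The key step is to show that only finitely many fractions occur in the equilibria of all replicas together.

For impact-blind agents and a fixed rational peak, a nonempty spectrum contains a number with polynomially many digits, and deciding nonemptiness is NP-complete (Theorem 3.8). For impact-aware agents and $\Lambda=\frac12$, we give an instance with 22 agents whose spectrum is $\{4,12,33,88,\dots\}$ (Theorem 3.14).

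# 2 Preliminaries

Two properties of an IBE follow directly from the definition. All agents of one class have the same score, and a mixed resource hosts all clones of its locals.

Once the fractions are fixed, the conditions for an IBE are linear. The *fraction vector* $x\in[0,1]^Q$ of a profile lists the red fractions, with $x_q=0$ for empty $q$. For any $x\in[0,1]^Q$, call an edge $\{a,q\}$ *best* if $q$ maximizes $\pi(x_q)$ over $Q(a)$ for red $a$, or $\pi(1-x_q)$ for blue $a$. Let $P(x)$ be the polytope of all $f\in\mathbb R_{\geq0}^E$ that are supported on best edges and satisfy
$$\sum_q f(a,q)=1\quad(a\in A),\qquad (1-x_q)\sum_{a\text{ red}}f(a,q)=x_q\sum_{a\text{ blue}}f(a,q)\quad(q\in Q).$$

**Lemma 2.1.** If $G^N$ has an IBE with fraction vector $x$, then $N\cdot P(x)$ contains an integer point. If $N\cdot P(x)$ contains an integer point for some $x$, then $G^N$ has an IBE.

*Proof.* Let $Nf(a,q)$ be the number of clones of $a$ at $q$. An IBE uses only best edges, which gives the first statement. Conversely, an integer point defines a profile that uses only best edges and in which every nonempty resource $q$ has red fraction $x_q$. Since nobody jumps to an empty resource, this is an IBE. ∎

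Next we consider ties between the two sides of the peak. Call $\beta\in\mathbb N$ *admissible* if $\Lambda$ is irrational or $\kappa\beta$ is an integer.

**Lemma 2.2.** Let $\beta$ be admissible and let $r,u,v$ be integers. Every rational solution $t$ of $\frac{\kappa\beta}{u-t}=\frac{r+t}{v+t}$ is an integer.

*Proof.* If $\Lambda$ is irrational, then so is $\kappa$, and there is no rational solution. Otherwise $t$ is a root of the monic integer polynomial $(t+r)(t-u)+\kappa\beta(t+v)$. ∎

This yields a gadget that we use in both settings. A *seesaw* consists of two resources $h$ and $z$, stubborn agents of both colors at each, and one red *rider* with access to both. Let $H(y)$ and $Z(y)$ be the red scores at $h$ and $z$ when the rider has mass $y\in[0,1]$ at $z$ and mass $1-y$ at $h$.

**Lemma 2.3.** For every $\Lambda$ there is a seesaw with the following properties.

1. For some $c>0$, we have $H'\geq c$ and $0<Z'\leq\frac c{10}$ on $[0,1]$.
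2. $H(\tau)=Z(\tau)$ for an irrational $\tau\in(0,1)$.
3. The resource $z$ has $r\geq3$ red and $2b$ blue stubborn agents, where $\frac{2r+4}{b}<\min\{\Lambda,1-\Lambda\}$.

*Proof.* Fix an admissible $\beta$. Give $h$ a total of $u$ stubborn agents, $\beta$ of them blue, where $\frac\beta u<1-\Lambda$. Then $H(y)=\frac{\kappa\beta}{u+1-y}<\Lambda$, and we put $c=\frac{\kappa\beta}{(u+1)^2}$. Pick a rational $w\in(H(0),H(1))$. If $u$ is large enough, then $\frac{4w}{1-w}<\min\{\Lambda,1-\Lambda\}$.

Give $z$ a total of $v=r+2b$ stubborn agents with $\frac rv=w$. For large $v$ we have $Z(y)=\frac{r+y}{v+y}\in(H(0),H(1))$ and $0<Z'\le\frac1v\leq\frac c{10}$. Property 3 holds for large $v$ because $\frac{2r+4}b$ tends to $\frac{4w}{1-w}$. Finally, $H-Z$ has a root $\tau\in(0,1)$, which is irrational by Lemma 2.2. ∎

# 3 Main Results

We begin with impact-blind agents, for which we determine the shape of the spectra and then the complexity of the associated decision problems. Afterwards we show that for impact-aware agents no peak guarantees periodicity.

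## 3.1 Impact-Blind Equilibria

The seesaw already shows that large numbers do not remove instability.

**Theorem 3.1.** For every $\Lambda$ there is an instance $G$ with two resources and $S_{IB}(G)=\emptyset$.

*Proof.* Take the seesaw of Lemma 2.3. In any replica, the mass $y$ of riders at $z$ is rational, so $y\neq\tau$. If $y<\tau$, then $H(y)<Z(y)$ and some rider uses $h$. If $y>\tau$, then $H(y)>Z(y)$ and some rider uses $z$. In both cases this rider jumps. ∎

As $N$ grows, the number of fractions that profiles can realize is in general unbounded. The next lemma shows that, for $\Lambda\neq\frac12$, equilibria use only a bounded number of them.

**Lemma 3.2.** Let $\Lambda\neq\frac12$. For every $G$ there is a set $C(G)\subset(0,1)$, of size bounded by a function of $k$, that contains the red fraction of every mixed resource in every IBE of every replica of $G$.

*Proof.* Fix an IBE of $G^N$. Form a graph whose vertices are the distinct red fractions of its mixed resources. Join $x\neq x'$ by a red edge if $\pi(x)=\pi(x')$, and by a blue edge if $\pi(1-x)=\pi(1-x')$. Each vertex has at most one edge of each color. So each component is an alternating path or an alternating cycle, possibly of length two.

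**Step 1: There are no cycles.** Walk along a component $x_1,x_2,\dots$ At $x_i$, let $y_i$ be the fraction of the color by which we arrive, so that $1-y_i$ is the fraction of the color by which we leave. At the ends of a path we continue the alternation of colors, and at an isolated vertex we choose either color. The fractions $1-y_i$ and $y_{i+1}$ are different and have the same score, so they lie on opposite sides of $\Lambda$. Hence every step has one of the forms
$$\text{(I)}\quad y_i<1-\Lambda,\ \ y_{i+1}=\kappa y_i,\qquad\qquad\text{(II)}\quad y_i>1-\Lambda,\ \ 1-y_{i+1}=\frac{1-y_i}{\kappa}.$$
The sequence $(y_i)$ is therefore strictly decreasing if $\kappa<1$ and strictly increasing if $\kappa>1$. This excludes cycles. For $\kappa>1$ it also shows that all steps (I) precede all steps (II).

**Step 2: Every path satisfies an equation that does not involve $N$.** Let $x_1,\dots,x_m$ be a component, so $m\leq k$. Let $\nu_i$ be the total mass at the resources with red fraction $x_i$, and put
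$$\mu_0=y_1\nu_1,\qquad \mu_i=(1-y_i)\nu_i+y_{i+1}\nu_{i+1}\quad(0<i<m),\qquad\mu_m=(1-y_m)\nu_m.$$
Each $\mu_i$ is the mass of *all* agents that have one particular color and one particular score. These agents form a union of classes. Thus $\mu_i$ is the size of a nonempty union of classes of $G$, and there are fewer than $2^{k+1}$ classes. Moreover,
$$\sum_{i=0}^m(-1)^i\mu_i\prod_{j=1}^{i}\frac{y_j}{1-y_j}=0,\tag{1}$$
because the two terms containing $\nu_i$ cancel for each $i$.

**Step 3: The equation is not an identity.** Fix $m$, the numbers $\mu_i$ and the forms of the steps. The inverse steps are $y\mapsto y/\kappa$ and $y\mapsto1-\kappa(1-y)$. They express each $y_j$ as a nonconstant affine function of $t=y_m$, which we consider for all real $t$.

We claim that $y_j(1)>0$ for all $j$. If $\kappa<1$, both inverse steps map $[1,\infty)$ into itself. If $\kappa>1$, we first undo the steps (II), which fix $1$, and then the steps (I), which preserve positivity.

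So no factor $\frac{y_j}{1-y_j}$ vanishes at $t=1$, while the factor with $j=m$ has a pole there. Since $\mu_m>0$, the last summand of (1) has a pole of higher order than all other summands. Clearing denominators thus turns (1) into a nonzero polynomial in $t$ of degree at most $m$.

Let $C(G)$ consist of the values $y_j(t)$ and $1-y_j(t)$ in $(0,1)$ at the rational roots $t$ of these polynomials. Here we range over all $m\leq k$, all sizes $\mu_i$ of nonempty unions of classes, and all sequences of forms, with (I) before (II) if $\kappa>1$. The number of choices is bounded in terms of $k$. ∎

Periodicity now follows from convexity.

**Theorem 3.3.** Let $\Lambda\neq\frac12$. For every $G$ there are $d_1,\dots,d_m\in\mathbb N$, with $m\geq0$, such that $S_{IB}(G)$ differs from $d_1\mathbb N\cup\dots\cup d_m\mathbb N$ in finitely many elements.

*Proof.* Let $S_x$ be the set of $N$ for which $N\cdot P(x)$ contains an integer point. By Lemmas 2.1 and 3.2, $S_{IB}(G)$ is the union of the finitely many sets $S_x$ with $x\in(C(G)\cup\{0,1\})^Q$. Since $P(x)$ is convex, $S_x$ is closed under addition. If it is nonempty, it therefore consists of all but finitely many positive multiples of its greatest common divisor. ∎

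Every such union occurs. Theorem 3.1 gives the empty one, and the next theorem gives the others.

**Theorem 3.4.** For every $\Lambda$ and all $d_1,\dots,d_m\in\mathbb N$ with $m\geq1$, there is an instance $G$ with $S_{IB}(G)=d_1\mathbb N\cup\dots\cup d_m\mathbb N$.

*Proof.* Let $K=\lceil\kappa\rceil$, $D=d_1\cdots d_m$ and $T=2\,m!\,D^2$. Choose the least integers $r_j$, and then the least integer $W$, with
$$r_j\geq2TK,\quad r_j\equiv\tfrac{2T}{d_j}-1\pmod{2T},\qquad W>(m+1)T\max_j r_j,\quad K+W\equiv1\pmod{2T}.$$
Apart from private resources, $G$ has resources $z,q_1,\dots,q_m$. Its agents are

- one blue and $K$ red stubborn agents at $z$,
- $r_j$ red stubborn agents and $T$ blue locals at each $q_j$,
- $T-1$ blue *openers* with access to $q_1,\dots,q_m$, and
- $W$ red *travelers* with access to $z,q_1,\dots,q_m$.

Every mixed resource has a red-to-blue ratio of at least $K\geq\kappa$. So among mixed resources, red agents strictly prefer smaller ratios.

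Consider an IBE of $G^N$. Let $J$ be the set of $j$ for which $q_j$ is mixed, and let $\ell=|J|$. The openers ensure $\ell\geq1$. All travelers use mixed resources, because $z$ is mixed. The mixed resources together therefore have the ratio
$$\rho=\frac{V}{(\ell+1)T},\qquad V=K+W+\sum_{j\in J}r_j.$$
A mixed resource without travelers has ratio at most $\max_jr_j<\rho$. So a mixed resource of maximum ratio hosts a traveler. This traveler stays only if all mixed resources have the same ratio, which must be $\rho$. As $z$ has $N$ blue users, $N\rho$ is an integer.

**Case 1** ($J=\{j\}$): We have $\rho\equiv\frac1{d_j}\pmod 1$, so $d_j\mid N$.

**Case 2** ($\ell\geq2$): We have $V\equiv1-\ell\pmod{m!\,D}$. Hence $V=(\ell-1)V'$ with $V'\equiv-1\pmod D$. From $T\mid NV$ we get $D\mid NV'$, and thus $D\mid N$.

Conversely, let $d_j\mid N$ and define $\rho$ by $J=\{j\}$. Put the openers and the locals of $q_j$ on $q_j$, and all other locals on their private resources. Put $N(\rho-K)$ travelers on $z$ and the remaining $N((2T-1)\rho-r_j)$ on $q_j$. Both numbers are nonnegative integers. The only mixed resources are $z$ and $q_j$, and they have equal fractions. So this is an IBE. ∎

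For $\Lambda=\frac12$, Step 1 in the proof of Lemma 3.2 fails, since $x$ and $1-x$ are joined by edges of both colors. Two resources suffice to exploit this.

A *box instance* has $R$ red and $B$ blue agents and two resources $q_1,q_2$, each with stubborn agents of both colors. The red and blue masses $(r,b)$ at $q_1$ range over a box $[r_-,r_+]\times[b_-,b_+]$. Any box with integer corners inside $(0,R)\times(0,B)$ can be obtained in this way. We define
$$g_1(r,b)=b(B-b)-r(R-r),\qquad g_2(r,b)=rB-bR.$$

**Lemma 3.5.** Let $\Lambda=\frac12$, and let $G$ be a box instance in which $g_1g_2$ is positive at $(r_-,b_-)$ and negative at $(r_+,b_+)$. Then $N\in S_{IB}(G)$ if and only if $g_1g_2$ has a zero in the box with coordinates in $\frac1N\mathbb Z$.

*Proof.* Both colors have the score $\frac{\min\{r,b\}}{r+b}$ at $q_1$, which is a strictly increasing function of $\frac{rb}{r^2+b^2}$. With $r'=R-r$ and $b'=B-b$, we have
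$$rb(r'^2+b'^2)-r'b'(r^2+b^2)=(bb'-rr')(rb'-r'b)=g_1g_2.$$
So the score at $q_1$ minus the score at $q_2$ has the sign of $g_1g_2$, and a zero is an IBE. An IBE with $g_1g_2>0$ would have all non-stubborn agents at $q_1$, but then $g_1g_2<0$ by assumption. The case $g_1g_2<0$ is symmetric. ∎

**Theorem 3.6.** For $\Lambda=\frac12$ there is an instance $G$ with two resources such that $S_{IB}(G)$ is not eventually periodic.

*Proof.* Take $R=15$, $B=28$ and the box $[2,6]\times[1,2]$. Then $g_2>0$ on the box, $g_1(2,1)=1$ and $g_1(6,2)=-2$, so Lemma 3.5 applies. We have
$$4g_1=559-(28-2b)^2+(15-2r)^2,\qquad 559=13\cdot43.$$

Let $N\in S_{IB}(G)$, with zero $(r,b)$. The positive integers $Y=N(28-2b)$ and $X=N(15-2r)$ satisfy $(Y-X)(Y+X)=559N^2$. From $24N\leq Y\leq26N$ we get
$$15N<(26-\sqrt{117})N\leq Y-X\leq(24-\sqrt{17})N<20N.$$
For a prime $N>559$, the divisors of $559N^2$ are $c$, $cN$ and $cN^2$ with $c\in\{1,13,43,559\}$. None of them lies in this range, so the spectrum contains no such prime.

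Now let $N=uv$ with odd $u,v$ and $\frac65\leq\frac uv\leq\frac32$. Put
$$Nr=\frac{30uv+13u^2-43v^2}4,\qquad Nb=\frac{56uv-13u^2-43v^2}4.$$
Both numbers are integers. They give $Y-X=13u^2$ and $Y+X=43v^2$, so $g_1(r,b)=0$. In the given range, $r$ and $b$ increase with $\frac uv$, and the endpoints give $2.4<r<5.3$ and $1.1<b<2$. Hence $N\in S_{IB}(G)$.

For every $P$, infinitely many such products satisfy $u\equiv v\equiv1\pmod{2P}$. By Dirichlet's theorem, infinitely many primes are also congruent to $1$ modulo $2P$. So $P$ is not an eventual period. ∎

We turn to deciding whether any replica is stable. This requires a bound on the first stable scale.

**Lemma 3.7.** Fix a rational $\Lambda$. If $S_{IB}(G)\neq\emptyset$, then $\min S_{IB}(G)\leq2^{\mathrm{poly}(n+k)}$. There are arbitrarily large instances with a nonempty spectrum and $\min S_{IB}(G)\geq2^{\Omega(n^{1/5})}$.

*Proof.* Call a rational number *short* if its bit length is polynomial in $n+k$. It suffices to find $x$ with short entries and $P(x)\neq\emptyset$. Then a vertex of $P(x)$ has a short common denominator, which lies in the spectrum by Lemma 2.1. Start with the fraction vector $x$ of any IBE of a replica.

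**Case 1** ($\Lambda\neq\frac12$): The polynomials obtained from (1) have degree at most $k$ and short coefficients. Their rational roots are short, and so are the entries of $x$.

**Case 2** ($\Lambda=\frac12$): Group the resources by their score $w$, so that $x_q\in\{w,1-w\}$ within a group. The best edges of an agent all lead into one group. The system defining $P(x)$ thus splits into one system $M(w)f=c$, $f\geq0$, per group, where $c$ is a $0/1$ vector and $M(w)$ has entries in $\{0,1,\pm w,\pm(1-w)\}$.

Such a system is feasible if and only if it has a basic feasible solution. By Cramer's rule, this depends only on the signs of the minors of $(M(w)\mid c)$. These are integer polynomials in $w$ of degree at most $k$ with short coefficients.

Call $0$, $\frac12$ and the real roots of all nonzero minors of all groups *critical*. Rational critical numbers are short. Distinct critical numbers are at distance at least $2^{-\mathrm{poly}(n+k)}$, by root separation [Mah64] applied to the squarefree part of a product of two defining polynomials. We can therefore move the at most $k$ noncritical scores to short rationals, without crossing a critical number and without changing the order of the scores. This preserves the best edges and the feasibility of every system.

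For the lower bound, Theorem 3.4 realizes $d\mathbb N$ with $O(d^4)$ agents. Take the disjoint union of these instances over all primes $d\leq y$. It has $O(y^5)$ agents, and its spectrum consists of the multiples of the product of these primes, which is $2^{\Omega(y)}$. ∎

**Theorem 3.8.** For every fixed rational $\Lambda$, deciding whether a given graph $G$ has $S_{IB}(G)\neq\emptyset$ is NP-complete. It is even NP-hard to distinguish $S_{IB}(G)=\mathbb N$ from $S_{IB}(G)=\emptyset$.

*Proof.* By Lemma 3.7, a number $N$ together with the number of clones on each edge is a polynomial certificate.

For hardness, we reduce from SAT where each variable occurs in exactly three different clauses, twice positively and once negatively. This form arises from the standard replacement of a variable by a cycle of implications [Tov84], followed by negating variables where necessary.

Fix an admissible $\beta$ and an integer $u_0>\frac{\beta}{1-\Lambda}$, and let $u_i=u_0+6i$. Variable $i$ gets resources $h_i,h_i'$ for its positive occurrences and $z_i$ for its negative occurrence. The agents are as follows.

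- Each of $h_i,h_i'$ has $\beta$ blue stubborn agents and $u_i-\beta$ red locals.
- The resource $z_i$ has blue stubborn agents and red locals. Their numbers are such that, with all locals and any further red mass in $[0,5]$, its red fraction lies in the interval $I_i=\big(\frac{\kappa\beta}{u_i+3/2},\frac{\kappa\beta}{u_i+1}\big)\subset(0,\Lambda)$. Since $I_i$ has length $\Omega(u_i^{-2})$, $O(u_i^2)$ agents suffice.
- Four red *variable agents* have access to $h_i,h_i',z_i$ and a private resource each.
- For each clause, one red *clause agent* has access to the resources of the occurrences in this clause.

Suppose that the formula has a satisfying assignment. Select one true occurrence per clause, and put the clause agent and the locals of that resource there. Spread the agents of each variable evenly over its selected resources. All other non-stubborn agents use private resources. If a variable has two selected resources, they are $h_i$ and $h_i'$ and have the same state. So this is an IBE, and cloning it gives an IBE of every replica.

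Now consider an IBE of some $G^N$. A mixed $h_i$ or $h_i'$ has a total mass $u\in[u_i,u_i+5]$ and the red score $\kappa\beta/u$. So the red scores of all mixed resources of variable $i$ lie in $\big[\frac{\kappa\beta}{u_i+5},\frac{\kappa\beta}{u_i}\big]$. These intervals are disjoint. Hence all clones of a clause agent use the same resource.

Assume that $z_i$ and one of $h_i,h_i'$ are both mixed. Then no agent of variable $i$ uses a private resource. Let $t$ be the mass of these agents at $z_i$.

- If $t=4$, a mixed $h_i$ or $h_i'$ has mass at most $u_i+1$, and the variable agents jump to it.
- If $t=0$, one of $h_i,h_i'$ has mass at least $u_i+2$, and its variable agents jump to $z_i$.
- If $0<t<4$, then $\ell\in\{1,2\}$ of the resources $h_i,h_i'$ host variable agents, and they tie with $z_i$. Their total mass is $u-t$ for an integer $u$. So $\frac{\kappa\ell\beta}{u-t}=\frac{r+t}{v+t}\in I_i$ for integers $r,v$. By Lemma 2.2, $t$ is an integer. Then $\frac{u-t}\ell$ is a multiple of $\frac12$ strictly between $u_i+1$ and $u_i+\frac32$, which is impossible.

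Thus the assumption is false. Set variable $i$ to false if and only if $z_i$ is mixed. Every clause agent uses a mixed resource, and the corresponding literal is true. ∎

Large populations are naturally described by listing the size of each class in binary. For this encoding, the exceptional role of $\Lambda=\frac12$ becomes computational. We use the following problem.

> DIVISOR: Given an odd integer $M$ and integers $3\leq L\leq U\leq\frac12\sqrt M$, does $M$ have a divisor in $[L,U]$?

The hardness of finding divisors in intervals is known; see the remark credited to Alon and Kilian in the notes to [AB09, Chapter 2]. We include a proof that covers our restrictions.

**Lemma 3.9.** Integers can be factored in polynomial time with an oracle for DIVISOR. Moreover, DIVISOR is NP-hard under randomized reductions.

*Proof.* If $M$ is composite and coprime to $30$, its least prime factor is the least divisor of $5M$ in $[7,\sqrt M]$. Binary search finds it.

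For the second statement, we reduce from the NP-complete problem of deciding whether exactly $s\geq1$ of the positive integers $a_1,\dots,a_m$ sum to $T$. By adding items larger than $T$, we may assume that $m\geq3s$ and that $m$ is large. Let $\sigma=T+\sum_i a_i$ and $V=(10m\sigma)^3$. Sample primes
$$p_i\in\big[V^4+a_iV^3,\ V^4+(a_i+\tfrac1{4m})V^3\big].$$
This takes expected polynomial time, since $[x,x+y]$ contains $(1+o(1))\frac y{\ln x}$ primes for $x^{2/3}\leq y\leq x$ [Hux72].

The divisors of $M=\prod_i p_i$ are the numbers
$$\prod_{i\in I}p_i=V^{4|I|}\Big(1+\frac{\sum_{i\in I}a_i+\eta_I}{V}\Big),\qquad 0\leq\eta_I\leq\frac14+\frac{(\sigma+1)^2}V\leq\frac12.$$
Such a number lies between $L=V^{4s}(1+\frac TV)$ and $U=V^{4s}(1+\frac{T+1/2}V)$ if and only if $|I|=s$ and $\sum_{i\in I}a_i=T$. Finally, $m\geq3s$ gives $U\leq\frac12\sqrt M$. ∎

**Theorem 3.10.** Fix a rational $\Lambda$, and consider the problem of deciding whether an instance with class sizes given in binary has an IBE.

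1. If $\Lambda\neq\frac12$, it can be solved in time $F(k)$ times a polynomial in the input length, for some function $F$.
2. If $\Lambda=\frac12$, then already for $k=2$ it is at least as hard as factoring, and NP-hard under randomized reductions.

*Proof.* For the first statement, compute $C(G)$ as in Lemma 3.2. The number of polynomials is bounded in terms of $k$, and their rational roots can be found in polynomial time. For each $x\in(C(G)\cup\{0,1\})^Q$, test whether $P(x)$ contains an integer point. After merging the agents of each class, this is an integer program with at most $k2^{k+1}$ variables. Lenstra's algorithm [Len83] solves it within the claimed time.

For the second statement, we reduce from DIVISOR, following Fermat's idea of writing $M$ as a difference of squares. Let $R=\frac{M-1}2$ and $B=\frac{M+1}2$. For real $d\in[L,U]$ and $e=M/d\geq4d$, define
$$r(d)=\frac{(d-1)(e+1)}4,\qquad b(d)=\frac{(d-1)(e-1)}4.$$
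Both functions are strictly increasing, and $0<b(d)<r(d)=\frac R2-\frac{e-d}4<\frac R2-2$. We have $g_1(r(d),b(d))=0$, since $r(R-r)$ and $b(B-b)$ both equal $\frac{(d^2-1)(e^2-1)}{16}$ at this point.

The point $(r(d),b(d))$ is integral if and only if $d$ is a divisor of $M$. One direction holds because $M$ is odd. The other follows from $d=2(r-b)+1$ and $e=M-2(r+b)$.

Let $b_-=\lceil b(L)\rceil$ and $b_+=\lfloor b(U)\rfloor$. If $b_->b_+$, the answer is no. Otherwise define $d_\pm$ by $b(d_\pm)=b_\pm$, and put
$$r_-=\lceil r(d_-)\rceil-1,\qquad r_+=\lfloor r(d_+)\rfloor+1.$$
These integers are computable in polynomial time and define a box instance with $b_\pm\leq r_\pm<\frac R2$.

Since $g_1$ is strictly decreasing in $r$ on $[0,\frac R2]$, we have $g_1(r_-,b_-)>0>g_1(r_+,b_+)$. For the same reason, the zeros of $g_1$ in the box are exactly the points $(r(d),b(d))$ with $d\in[d_-,d_+]$. The function $g_2=R(r-b)+r$ is positive at both corners. It has no integer zero in the box, because $\gcd(R,B)=1$.

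By Lemma 3.5, an IBE exists if and only if $M$ has a divisor in $[d_-,d_+]$. Every divisor $d\in[L,U]$ lies in this subinterval, as $b(d)$ is an integer. Lemma 3.9 completes the proof. ∎

## 3.2 Impact-Aware Equilibria

Our constructions for impact-aware agents rest on one observation. Where red agents are a small minority, both colors want more of them, and agents of different colors with the same two options cannot be separated.

**Lemma 3.11.** In an IAE, let $z$ and $z'$ be distinct mixed resources with states $(r,b)$ and $(r',b')$. Suppose that a red agent at $z$ has access to $z'$ and a blue agent at $z'$ has access to $z$. If $\frac r{r+b}$ and $\frac{r'+1}{r'+1+b'}$ are at most $\min\{\Lambda,1-\Lambda\}$, then $r'\geq b$.

*Proof.* For red fractions up to $\min\{\Lambda,1-\Lambda\}$, the scores of both colors strictly increase with the red-to-blue ratio. Since neither agent jumps, $\frac rb\geq\frac{r'+1}{b'}$ and $\frac{r'}{b'}\geq\frac r{b+1}$. Multiplying gives $r'(b+1)\geq(r'+1)b$, that is, $r'\geq b$. ∎

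**Theorem 3.12.** For every $\Lambda$ there is an instance $G$ with two resources and $S_{IA}(G)=\emptyset$.

*Proof.* Choose $K\in\mathbb N$ with $\frac3K<\min\{\Lambda,1-\Lambda\}$. Take three groups, each consisting of one red and $K$ blue agents. One group is stubborn at each resource, and the third has access to both.

In $G^N$, each resource has at most $2N$ red users and at least $KN>2N$ blue users. By Lemma 3.11, all clones of the third group share one resource in any IAE. Its ratio is $\frac1K$, and a red clone improves this to $\frac{N+1}{KN}$ by jumping. ∎

A group that cannot be separated can also be used to compare two otherwise independent parts of an instance. We use it to compare the rounding errors of two seesaws.

**Theorem 3.13.** For every $\Lambda$ there is an instance $G$ with four resources such that every infinite arithmetic progression contains infinitely many elements of $S_{IA}(G)$ and infinitely many elements of its complement. In particular, $S_{IA}(G)$ is not eventually periodic.

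*Proof.* Take the seesaw of Lemma 2.3 on resources $h,z$, and a copy with all agents doubled on resources $h',z'$. Give one red and $b$ blue stubborn agents of $z$ access to $z'$ as well, and call them *inspectors*.

In $G^N$, both $z$ and $z'$ are mixed and have at most $(2r+3)N$ red and at least $bN$ blue users. By property 3 and Lemma 3.11, all inspectors share one resource in any IAE. If this is $z'$, its ratio is at most $\frac{2r+3}{5b}$, while $z$ has ratio at least $\frac{r-1}b>\frac{2r+3}{5b}$. A red inspector then jumps. So all inspectors use $z$.

Let $s$ and $s'$ be the numbers of riders at $z$ and $z'$. The red inspectors stay if and only if $\frac{rN+s}{2bN}\geq\frac{2rN+s'+1}{4bN}$, that is,
$$2s\geq s'+1.\tag{2}$$
In this case the blue inspectors stay as well.

Now consider one seesaw with $M\in\{N,2N\}$ riders, $s$ of them at its resource $z$. No rider jumps if and only if
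$$Z\big(\tfrac sM\big)\geq H\big(\tfrac{s-1}M\big)\ \text{ when }s>0,\qquad H\big(\tfrac sM\big)\geq Z\big(\tfrac{s+1}M\big)\ \text{ when }s<M.\tag{3}$$
Put $\theta=s-\tau M$, and compare all values with $H(\tau)=Z(\tau)$ using property 1.

- If $\theta\leq0$, then $s<M$ and $H(\frac sM)\leq Z(\frac sM)<Z(\frac{s+1}M)$, so (3) fails.
- If $\theta>\frac{10}9$, the first condition fails, because $\theta-1>\frac\theta{10}$.
- If $s$ is any integer with $\frac19\leq\theta\leq1$, then $1\leq s\leq M$ and (3) holds. The first condition follows from $\frac{s-1}M\leq\tau<\frac sM$, and the second from $\theta\geq\frac{\theta+1}{10}$.

Let $\theta_N=\lceil\tau N\rceil-\tau N$. Suppose first that $\theta_N\in(\frac19,\frac12)$. Then (3) forces $s=\lceil\tau N\rceil$ and $s'>2\tau N$. So $2s-s'<2\theta_N<1$, which violates (2), and no IAE exists. If $\theta_N\in(\frac59,1)$, then $s=\lceil\tau N\rceil$ and $s'=2s-1$ satisfy (2), and (3) holds in both seesaws. So an IAE exists.

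Since $\tau$ is irrational, $\theta_N$ is equidistributed in $(0,1)$ along every arithmetic progression. ∎

Comparing two *identical* seesaws is more restrictive. The inspectors then force them into different equilibria, which is possible only if a rider is exactly indifferent. This yields a spectrum that is infinite but exponentially sparse. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.14.** For $\Lambda=\frac12$ there is an instance $G$ with four resources and 22 agents such that
$$S_{IA}(G)=\{F_{2m+1}-1: m\geq2\}=\{4,12,33,88,\dots\}.$$

*Proof.* The numbers of red and blue stubborn agents are $(1,1)$ at each of $h$ and $h'$, $(2,3)$ at $z$, and $(3,5)$ at $z'$. One red rider has access to $h,z$, and another to $h',z'$. One red and two blue inspectors have access to $z,z'$. Both colors rank a state $(r,b)$ by its *balance* $\min\{\frac rb,\frac br\}$.

Consider an IAE of $G^N$ with $t$ riders at $h$, $t'$ riders at $h'$, and $i$ red and $j$ blue inspectors at $z'$. The states of $z$ and $z'$ are
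$$(r,b)=(4N-t-i,\ 5N-j),\qquad(r',b')=(4N-t'+i,\ 5N+j),$$
and $r'\leq b'$. We first show that $i=j=0$.

**Step 1: $r<b$.** Otherwise $j\geq N+i$, so $z'$ hosts a blue inspector and has balance at most $\frac{4N+i}{6N+i}\leq\frac57$. Since $3N\leq b\leq r\leq4N$, this inspector obtains a balance of at least $\frac34$ by jumping to $z$.

**Step 2: $j<N+i$.** Otherwise $b\leq4N-i$, and Step 1 gives $t>0$. A rider at $h$ stays only if $\frac N{N+t}\geq\frac{r+1}b$. This implies
$$N(4N-i)\geq Nb>(N+t)r=N(4N-i)+t(3N-t-i),$$
which is impossible because $t,i\leq N$.

**Step 3: $i=j=0$.** By Step 2, some blue inspector uses $z$. If $i>0$, then Step 1 allows us to apply Lemma 3.11 with the two resources exchanged. It gives $r\geq b'\geq5N$, which is false. So $i=0$, and hence $j<N$ and $r'<b'$. If $j>0$, Lemma 3.11 gives $r'\geq b>4N$, which is also false.

With $i=j=0$, no inspector jumps if and only if $t'>t$. Define
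$$\varphi(s)=(N+s)(4N+1-s),$$
which is strictly increasing on $[0,N]$. A rider at $h$ stays if and only if $\varphi(t)\leq5N^2$. A rider at $z$ stays if and only if $\varphi(t+1)\geq5N^2$. The same holds for $h'$ and $z'$ with $t'$.

In an IAE we have $0\leq t<t'\leq N$, so there are riders at $z$ and at $h'$. Hence
$$\varphi(t')\leq5N^2\leq\varphi(t+1)\leq\varphi(t'),$$
and $\varphi(t')=5N^2$. Conversely, if $\varphi(s)=5N^2$ for some $s\in\{1,\dots,N\}$, then $t=s-1$, $t'=s$ and $i=j=0$ give an IAE.

The larger root of $\varphi(s)=5N^2$ exceeds $N$. The smaller root is
$$s=\frac{3N+1-\sqrt{5(N+1)^2-4}}2.$$
It equals $0$ for $N=1$ and lies in $(0,N)$ for $N\geq2$. As a root of a monic integer polynomial, it is an integer if and only if $5(N+1)^2-4$ is a square. By the classical solution of the Pell equation $y^2-5M^2=-4$, this holds if and only if $N+1$ is a Fibonacci number of odd index. ∎

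# 4 Conclusions & Outlook

Instability in the single-peaked Resource Selection Game is not an effect of small populations: for every peak and in both settings, it can persist at all scales. For impact-blind agents with $\Lambda\neq\frac12$, the stability of large replicas is governed by finitely many divisibility conditions. In every other case, some instance has no eventually periodic pattern.

Several questions remain open. For impact-aware agents, we do not know whether nonemptiness of the spectrum is decidable, or how hard equilibrium existence is for binary input and a fixed number of resources. Theorem 3.14 shows that these equilibria can enforce exact quadratic Diophantine equations. For impact-blind agents, Theorem 3.3 does not describe which finite sets of exceptions occur. Finally, Lemma 3.2 relies on the fact that one fraction determines the composition of a resource, so three or more colors would require a different argument.
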